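# Vertex Ordering for Adaptive Triangle Listing: A Short Hardness Proof and Direct Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive triangle lister pays, on each edge, the smaller of the forward degrees of the two endpoints. Mirsohi, Gorgi and Hajihashemi proved that the least work on the 2-subdivision of a graph equals the least number of edges that a cut of the graph leaves uncut. Known results on cuts then make the ordering problem NP-hard and APX-hard on triangle-free graphs of maximum degree three. Under the Unique Games Conjecture, they make it NP-hard to approximate within any constant on triangle-free graphs. We give a simpler proof of this theorem, including its linear-time maps, from the same external hardness results. In one direction, the sinks of the order already form the cut. In the other, a single rule orders all subdivision vertices, and a single formula gives the cost of every path. We also show that their rounding of the work needs no tangent step: sorting a fractional forward-degree vector by its own coordinates never increases the work. For general concave costs, we keep their rounding argument.

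## 1 Introduction

Exact triangle listers avoid duplicate output by fixing a vertex order and looking only at later neighbors [4, 11]. Every order produces the same triangles, so one may choose the order that makes listing cheapest.

**Problem.** Consider a simple graph $G=(V,E)$ with $n$ vertices, $m$ edges and degrees $d(v)$. For an order $\pi$ of $V$, the *forward degree* $d^+_\pi(v)$ counts the later neighbors of $v$. A vertex of forward degree zero is a *sink*. The *cost* of an edge is the smaller forward degree of its endpoints, and the *work* of the adaptive lister of Yu et al. [15] is the total cost:

$$
\Lambda(\pi)=\sum_{\{u,v\}\in E}\min\{d^+_\pi(u),d^+_\pi(v)\},\qquad \Lambda^*_G=\min_\pi\Lambda(\pi).
$$

**Prior work and open questions.** Mirsohi, Gorgi and Hajihashemi [12] proved two central theorems about $\Lambda$. Their rounding theorem [12, Theorem 2] turns a fractional orientation into an order by sorting a supergradient, and its proof takes a few lines. Their complexity theorem [12, Theorem 6] needs a longer argument and is our main target. We know of no other proof of it.

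To extract a cut from an order, that proof finds a bipartite subgraph of the subdivision and projects it to the original graph. It then lifts cycles to show that the projection is bipartite, and colors the projection by breadth-first search. To build an order from a cut, it colors the subdivision by a three-case rule, checks that one class is independent, and evaluates two kinds of monochromatic edges. We ask whether these intermediate objects are needed.

**Our results.**

1. **Geometry and rounding.** For the cost $\Lambda$, a fractional forward-degree vector is rounded by sorting the vector itself. The proof reads one inner product in two ways and uses neither concavity nor a supergradient (Proposition 2a). We include the general rounding theorem for completeness (Theorem 3).
2. **Complexity.** We prove the complexity theorem at full strength (Theorem 4). Each direction of the identity inspects one path of three edges. We need no bipartite subgraph, cycle lifting, graph search or case-by-case coloring. As in [12], the hardness consequences use published results on Max-Cut, and the constant-factor statement assumes the Unique Games Conjecture (UGC).

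Section 3.2 contains the complete proof of the identity and can be read independently of Section 3.1. Table 1 in Appendix C compares the old and new arguments.

## 2 Related Work

**Ordered listing.** The statements of Theorems 3 and 4, the use of the 2-subdivision, and the idea of bounding the work through sinks all come from [12]. Lécuyer et al. [11] prove NP-hardness for two non-adaptive costs. For one of them, $C^{+-}=\sum_v d^+(v)(d(v)-d^+(v))$, they credit an earlier proof to Rudoy. According to [12], Lécuyer's thesis [10, §5.3.3] records a connection between $C^{+-}$ and Min UnCut due to Makarychev. The Split and Check heuristics of [11] move vertices to the two ends of the order, and our construction does the same with the original vertices.

**Orientations and concave minimization.** Lemma 1 is classical. It is a special case of Edmonds' greedy algorithm [5], and edge-by-edge proofs appear in Borsik and Madarasi [2, Theorem 3.1] and in [12]. Chiba and Nishizeki [4] bound a sum of minima by charging each edge to one endpoint. The same sum is the objective of Charikar's program for densest subgraphs [3]. Optimizing the two sides of a bilinear form in turn is also standard [9]. Our addition is the observation that, for $\Lambda$, the sorted vector and the charging vector lie in the same polytope, so their roles can be exchanged.

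**Hardness of cuts.** We use the results of Alimonti and Kann [1] and of Khot, Kindler, Mossel and O'Donnell [8], stated in Appendix B. The latter rests on the UGC [7] and the Majority Is Stablest theorem [13]. That subdividing every edge twice preserves Min UnCut is folklore.

## 3 The Work of Ordered Listing

### 3.1 Degree-space geometry

Let every edge divide one unit between its endpoints in nonnegative shares. The possible vectors of vertex totals form the *orientation polytope* $Z_G\subseteq\mathbb R^V$. It contains the out-degree vector of every orientation, and in particular every $d^+_\pi$. Put

$$
F_0(x)=\sum_{\{u,v\}\in E}\min(x_u,x_v),
$$

so that $\Lambda(\pi)=F_0(d^+_\pi)$. An order *sorts* a vector if it lists the vertices by nondecreasing coordinate, with ties broken arbitrarily.

**Lemma 1 (Charging).** *Let $g\in\mathbb R^V$. Then $F_0(g)\le g^\top y$ for every $y\in Z_G$. Equality holds for $y=d^+_\pi$ whenever $\pi$ sorts $g$.*

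The reason is that an average of two numbers is at least the smaller one (Appendix A).

**Proposition 2 (Direct rounding).** *(a) If $x\in Z_G$ and $\pi$ sorts $x$, then $\Lambda(\pi)\le F_0(x)$.*

*(b) Consequently,*

$$
\Lambda^*_G=\min_{\text{orientations }D}F_0(d^+_D)=\min_{x\in Z_G}F_0(x)=\min_{x,y\in Z_G}x^\top y.
$$

For (a), apply the inequality of Lemma 1 with $g=d^+_\pi$, and then its equality case with $g=x$:

$$
\Lambda(\pi)=F_0(d^+_\pi)\le (d^+_\pi)^\top x=F_0(x). \tag{1}
$$

Appendix A derives (b). For other concave costs, we sort a supergradient as in [12].

**Theorem 3 (Certified tangent rounding [12, Theorem 2]).** *Suppose that $F$ is concave on an open convex neighborhood of $Z_G$ and has supergradient $g$ at $x\in Z_G$. If $\pi$ sorts $g$ and $\delta(x,g)=g^\top x-F_0(g)$, then*

$$
\delta(x,g)\ge0\qquad\text{and}\qquad F(d^+_\pi)\le F(x)-\delta(x,g).
$$

*For $F_0$, $C^{+-}$ and the smoothed work $F_\epsilon$ of Appendix A, a supergradient and $\delta$ can be found with $O(m+n)$ real operations, and $\pi$ with $O(n\log n)$ comparisons.*

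When $F=F_0$, the bound that [12] certifies can also be reached directly. The better of two sorts of $x$, with opposite tie-breaking, always meets it (Appendix A).

### 3.2 Complexity

Let $H$ be a graph without loops; parallel edges are allowed. Its *2-subdivision* $S_2(H)$ has a path $u\,a\,b\,v$ in place of each edge $uv$, where $a$ and $b$ are new vertices belonging to that path alone. A *cut* is a map $c:V(H)\to\{0,1\}$. We write $\operatorname{unc}(c)$ for the number of edges $uv$ with $c_u=c_v$. The Min UnCut value is

$$
\beta(H)=\min_c\operatorname{unc}(c)=|E(H)|-\operatorname{MaxCut}(H).
$$

**Theorem 4 (Complexity [12, Theorem 6]).** *(i) In linear time, any order $\pi$ of $S_2(H)$ yields a cut $c$ of $H$ with $\operatorname{unc}(c)\le\Lambda(\pi)$, and any cut $c$ yields an order $\pi$ with $\Lambda(\pi)=\operatorname{unc}(c)$. Hence $\Lambda^*_{S_2(H)}=\beta(H)$.*

*(ii) On triangle-free graphs of maximum degree three, the ordering problem is NP-hard and APX-hard.*

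*(iii) Assuming the UGC, approximating $\Lambda^*_G$ within any constant factor is NP-hard on triangle-free graphs.*

*Proof.* The paths partition the edges of $S_2(H)$, so the work is the sum of their costs.

*Orders to cuts.* For $u\in V(H)$, set $c_u=0$ if $u$ is a sink and $c_u=1$ otherwise. The earlier endpoint of an edge is never a sink, so an edge of cost zero has exactly one sink. Along a path $u\,a\,b\,v$ of cost zero, sinks and non-sinks therefore alternate, which gives $c_u\ne c_v$. Thus the path of every uncut edge costs at least one, and $\operatorname{unc}(c)\le\Lambda(\pi)$.

*Cuts to orders.* Name each path $u\,a\,b\,v$ in a direction with $c_u\ge c_v$. List the following four blocks, each in any internal order:

$$
\{w\in V(H):c_w=1\},\qquad \text{all vertices } b,\qquad \text{all vertices } a,\qquad \{w\in V(H):c_w=0\}.
$$

An original vertex precedes all its neighbors if its value is $1$ and follows them all otherwise. Also, $b$ always precedes $a$. The forward degrees of $u,a,b,v$ are therefore

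$$
c_u\,d(u),\qquad 1-c_u,\qquad 2-c_v,\qquad c_v\,d(v). \tag{2}
$$

The minima of consecutive entries are $0$, $1-c_u$ and $c_v$. So the path costs $1-(c_u-c_v)$, which is one if $uv$ is uncut and zero if it is cut. Summing over paths gives $\Lambda(\pi)=\operatorname{unc}(c)$.

The first map only finds sinks, and the second only fills four lists, so both take linear time. This proves (i). Parts (ii) and (iii) follow by the standard transfer in Appendix B. ∎

## 4 Conclusion

The correspondence between orders and cuts can be checked one path at a time. Sinks alternate along a path of cost zero, and Eq. (2) shows that one order attains the resulting lower bound on all paths at once. Rounding the work reduces to the symmetry of the inner product in Eq. (1).

**Limitations.** We simplify the identity with its two maps, and the rounding of $\Lambda$. We do not shorten the proof of Theorem 3 for general $F$ or the transfer of hardness from cuts. The results of [12] on score relaxations and random graphs are not treated here. We make no claim that direct sorting gives better orders than tangent refinement in practice.

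**Future directions.** Whether $\Lambda^*_G$ has an $O(\sqrt{\log n})$ approximation is asked in [12]. The symmetric bilinear program of Proposition 2b may be a useful starting point.

## AI Use Statement

This paper was written by an AI system. None of its proofs relies on machine computation.

## Appendix A. Proofs

**Lemma 1.** Suppose that, in forming $y$, the edge $uv$ gives the share $p$ to $u$ and $1-p$ to $v$. Its contribution to $g^\top y$ is $pg_u+(1-p)g_v\ge\min(g_u,g_v)$. For $y=d^+_\pi$, the whole unit goes to the earlier endpoint. If $\pi$ sorts $g$, that endpoint attains the minimum. Summing over edges proves both claims.

**Proposition 2.** Part (a) is Eq. (1). Orders give orientations, and orientations give points of $Z_G$, so

$$
\Lambda^*_G\ge\min_DF_0(d^+_D)\ge\min_{x\in Z_G}F_0(x).
$$

By (a), the last term is at least $\Lambda^*_G$. The remaining equality in (b) holds because $F_0(x)=\min_{y\in Z_G}x^\top y$ by Lemma 1.

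**Theorem 3.** This is the argument of [12]. Lemma 1 gives $\delta(x,g)\ge0$ and $g^\top d^+_\pi=F_0(g)$. By the definition of a supergradient,

$$
F(d^+_\pi)\le F(x)+g^\top(d^+_\pi-x)=F(x)-\delta(x,g).
$$

Given $g$, one scan of the graph yields $\delta$, and one sort yields $\pi$. For each of the three costs, one scan also yields $g$.

- For $F_0$, give each edge's unit to the endpoint with smaller $x$-value, and halve it at ties. Then $g\in Z_G$ and $g^\top x=F_0(x)$. Lemma 1 gives $F_0(z)\le g^\top z$ for all $z\in\mathbb R^V$, so $g$ is a supergradient at $x$.
- For $C^{+-}(x)=\sum_vx_v(d(v)-x_v)$, the gradient is $g_v=d(v)-2x_v$.
- For $F_\epsilon(x)=\frac12\sum_{\{u,v\}\in E}\bigl(x_u+x_v+\epsilon-\sqrt{(x_u-x_v)^2+\epsilon^2}\bigr)$ with $\epsilon>0$, the gradient is
$$
g_v=\frac12\sum_{w:\{v,w\}\in E}\Bigl(1-\frac{x_v-x_w}{\sqrt{(x_v-x_w)^2+\epsilon^2}}\Bigr).
$$

**Direct sorting meets the certificate.** Let $g$ be the supergradient of $F_0$ just described, which is the one used in [12]. Let $\pi$ and $\pi'$ sort $x$, breaking ties by increasing and by decreasing label, respectively. Then $g=\frac12(d^+_\pi+d^+_{\pi'})$. Since $g^\top x=F_0(x)$, and a minimum of averages is at least the average of the minima,

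$$
F_0(x)-\delta(x,g)=F_0(g)\ge\tfrac12\bigl(\Lambda(\pi)+\Lambda(\pi')\bigr)\ge\min\{\Lambda(\pi),\Lambda(\pi')\}.
$$

## Appendix B. Complexity

We use the same two external results as [12]. Neither concerns vertex orders.

- **(A)** Max-Cut is NP-hard and APX-hard on graphs of maximum degree three [1].
- **(B)** Assume the UGC. For every $K>1$ there is a rational $\eta>0$ for which the following is NP-hard. Given a graph with nonnegative rational edge weights of sum one, distinguish the case in which some cut leaves weight at most $\eta$ uncut from the case in which every cut leaves weight at least $K\eta$ uncut. This follows from the gap of $\eta$ against $\Omega(\sqrt\eta)$ in [8, 13].

**Theorem 4(ii).** The graph $S_2(H)$ is simple. Each of its edges meets a new vertex, and the two neighbors of a new vertex are nonadjacent, so it has no triangle. Original vertices keep their degrees and new vertices have degree two. Hence $S_2(H)$ has maximum degree three when $H$ does.

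A random cut cuts half the edges in expectation, so $\beta(H)\le|E(H)|/2\le\operatorname{MaxCut}(H)$. For the cut $c$ obtained from an order $\pi$, part (i) now gives

$$
\Lambda^*_{S_2(H)}\le\operatorname{MaxCut}(H),\qquad \operatorname{unc}(c)-\beta(H)\le\Lambda(\pi)-\Lambda^*_{S_2(H)}.
$$

The difference $\operatorname{unc}(c)-\beta(H)$ is the amount by which $c$ falls short of a maximum cut. These two inequalities define an L-reduction [6] with both constants equal to one, and (A) gives the claim.

**Theorem 4(iii).** We first remove the weights in (B), a routine step that [12] leaves implicit. If the instance has $r$ edges, put $N=\lceil r/\eta\rceil$. Form $H$ by replacing each edge of weight $w$ with $\lfloor Nw\rfloor$ parallel edges. Rounding down loses at most $r\le N\eta$ in total. The two cases therefore give $\beta(H)\le N\eta$ and $\beta(H)\ge(K-1)N\eta$. By (i), the same gap holds for the optimal work on the simple triangle-free graph $S_2(H)$. Since $K$ is arbitrary, the claim follows.

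**Removing the conjecture.** A recent preprint [14] states that Min UnCut on simple unweighted graphs is NP-hard to approximate within every constant factor. With that result in place of (B), part (iii) holds without the UGC. This deduction is equally available from the identity as proved in [12]. We have not checked the preprint, and Theorem 4 does not depend on it.

## Appendix C. Additional Table

**Table 1.** The steps of the two proofs.

| Step | In [12] | Here |
|---|---|---|
| Cut from an order | Delete edges between non-sinks, project to $H$, color by breadth-first search | Read off the sinks |
| Bound on that cut | General bound $\Lambda\ge\beta(G)$, cycle lifting, odd-cycle criterion | Alternation along three edges |
| Order from a cut | Three-case coloring, then order by color and vertex type | One rule for all paths |
| Work of that order | Independent color class, two kinds of monochromatic edges | Eq. (2) |
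| Rounding $\Lambda$ | Concavity, construction of a supergradient, sort | Sort $x$; Eq. (1) |
| Rounding a general concave cost | Supergradient inequality | Unchanged |
| External hardness results | (A) and (B) | Unchanged |
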